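# A Class of Logistic Decoders Identifiable from Binary Data under an Unknown Latent Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic open question in representation learning is when a decoder with continuous latent variables can be identified from finitely many binary outputs. We settle this question for conjunctive logistic decoders, in which each output probability is a product of logistic functions of the latent coordinates. For every latent distribution with a density and almost every choice of thresholds, finitely many outputs per coordinate determine the decoder up to a permutation and a translation of the coordinates. No independence assumption, auxiliary variable or anchor output is needed. When every output depends on all $K$ coordinates, $\Theta(K\log K)$ outputs are necessary and sufficient. We also show that the thresholds can be estimated at the parametric rate, and that identification fails if each output has its own steepness. We illustrate the results on models with one and two coordinates.

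## I. Introduction

Latent variable models explain many observed features by a few hidden coordinates. The coordinates can be interpreted only if the data determine the decoder that maps them to the features. For continuous observations, this can be guaranteed by auxiliary variables [1], anchor features [2] or additive structure [3].

Binary observations are harder. They provide finitely many probabilities, while the latent distribution is an infinite-dimensional unknown. Khemakhem et al. [1] leave the discrete case open. Hyttinen et al. [4] study it for linear mixtures of nonstationary Gaussian sources, and Cui and Xu [5] take up the question for binary responses with flexible latent distributions. A much fuller theory exists when the latent variables are themselves discrete [6], [7], [8].

Methods for eliminating a continuous latent variable go back to Rasch [9], who conditioned on a sufficient statistic. Functional differencing [10] replaces that statistic by linear relations among the conditional probabilities. Such relations underlie the identification results for binary choice models in [11], [12], [13]. In these models the latent variables enter each output through a single additive index.

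We consider a decoder in which the coordinates interact: an output is on only if each coordinate that it uses passes a noisy threshold. This is the noncompensatory model of Sympson [14], in the common-steepness form of Whitely [15] and Maris [16]. It describes, for instance, a test or benchmark whose questions each require several skills. The model is usually fitted with a parametric latent distribution, or with anchor outputs that measure one coordinate at a time [17]. To our knowledge, its identifiability without these aids was unresolved even for two coordinates.

We show that it is generically identifiable. The $2^n$ products of $n$ conjunctive logistic functions in $K$ variables span at most $(n+1)^K$ dimensions. This forces an exact closure property, which we use to construct a rational change of coordinates between any two models that fit the data. Unique factorization then reduces this change of coordinates to a permutation and a translation.

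Section II states the learning problem. Section III proves the lower bounds and shows which relations can be read from data. Section IV establishes closure and its consequences. Section V proves identification and an error bound, and Section VI works through two examples.

## II. The Decoder Learning Problem

### A. The Conjunctive Logistic Decoder

Let $Z\in\mathbb R^K$ have distribution $\pi$. Given $Z=z$, the outputs $Y_1,\dots,Y_n\in\{0,1\}$ are independent, with

$$
\Pr(Y_j=1\mid z)=\prod_{k\in S_j}\sigma(z_k-b_{jk}),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}
$$

The *supports* $S_j\subseteq[K]$ are nonempty and their union is $[K]$. Output $j$ *uses* coordinate $k$ if $k\in S_j$. A steepness shared by all outputs along one coordinate can be absorbed into $\pi$, so we set it to one.

The *decoder* consists of $K$, the supports and the thresholds $b$. A *model* is a decoder together with $\pi$. The decoder is *dense* if every $S_j=[K]$. Its *coverage* is the least number of outputs using any one coordinate.

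Put $u_k=e^{-z_k}$. Put $c_{jk}=e^{b_{jk}}$ for $k\in S_j$, and $c_{jk}=0$ otherwise. The probability in (1) is then $1/D_j(u)$, where

$$
D_j(u)=\prod_{k=1}^K(1+c_{jk}u_k).
$$

For $U\subseteq[n]$ write $D_U=\prod_{j\in U}D_j$. We call a polynomial $\prod_k(1+a_ku_k)$ with $a\in\mathbb R^K$ *elementary*.

### B. Problem Statement

Two decoders are *equivalent* if $K'=K$ and there are a permutation $\tau$ and shifts $t_k$ such that

$$
S'_j=\tau(S_j),\qquad b'_{j,\tau(k)}=b_{jk}+t_k .
$$

Equivalent decoders cannot be distinguished when $\pi$ is unknown. We ask whether the law of $Y$ determines the decoder up to equivalence. We do not seek $\pi$ itself, of which the data reveal only finitely many moments.

**Assumption 1.** The true distribution $\pi$ is not concentrated on the zero set of a nonzero polynomial in $u$.

Every distribution with a density qualifies, however its coordinates depend on one another. Unless stated otherwise, we make no assumption on the latent distribution of a competing model. We mark the competitor's quantities with primes and write $v$ for its variables in place of $u$.

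## III. Selection of Observable Relations

A *block* is a nonempty set of outputs, and a *panel* is a family of disjoint blocks. Two panels are disjoint if they share no output. A *form* on a panel $\mathcal A$ is a real polynomial

$$
R=\sum_U R_U\prod_{j\in U}x_j,
$$

where $U$ ranges over the $2^{|\mathcal A|}$ unions of blocks of $\mathcal A$. A product of forms on disjoint panels is a form on their union. Let $R[D]=\sum_U R_UD_U$, and define

$$
H(\mathcal A)=\{R[D]\},\qquad \operatorname{Rel}(\mathcal A)=\{R:R[D]=0\},
$$

with $R$ ranging over forms on $\mathcal A$. The dimensions of these two spaces sum to $2^{|\mathcal A|}$. We call the elements of $\operatorname{Rel}(\mathcal A)$ *relations*.

### A. Decoders That Satisfy No Relation

Without relations, a change in $\pi$ can absorb any small change in the decoder. This convexity argument is familiar from [11]. To apply it we use a result on coin weighing. Let $n_0(K)$ be the largest number of vectors in $\{0,1\}^K$ whose subset sums are all distinct. Lindström [18] and Cantor and Mills [19] proved that

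$$
n_0(K)\ge\left(\tfrac12-o(1)\right)K\log_2K .
$$

**Theorem 1.** Let $\pi$ have a density, and consider either of the following families.

(a) Dense decoders with $n\le n_0(K)$ outputs.

(b) Decoders with any fixed $n$ and supports, in which the factors of (1) are replaced by $\sigma(a_{jk}(z_k-b_{jk}))$ with free parameters $a_{jk}>0$.

For almost every parameter value, every sufficiently close parameter value gives the same law of $Y$ under some Gaussian mixture $\pi'$.

*Proof.* We first show that the $2^n$ functions $D_U$ are linearly independent for almost every parameter value.

In (a), take $e_1,\dots,e_n\in\{0,1\}^K$ with distinct subset sums. Set $c_{jk}=t$ if $e_{jk}=1$, and $c_{jk}=1/t$ otherwise. As $t\to\infty$, the rescaled $D_j$ tend to the monomials $u^{e_j}$, whose subset products are distinct. Some maximal minor of the coefficient matrix of the $D_U$ is therefore a nonzero polynomial in $c$.

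In (b), let $D_j$ again be the reciprocal of the output probability. Along $z=-t(1,\dots,1)$, the function $D_U$ has exponential growth rate $\sum_{j\in U}\sum_{k\in S_j}a_{jk}$. These rates are distinct for almost every $a$.

Now assume independence. The functions $\prod_{j\notin U}Y_j$ are a basis of the functions of $Y$, and their conditional means are $D_U/D_{[n]}$. Hence, for every nonzero function $\ell$, the mean $\mathbb E[\ell(Y)\mid z]$ is a nonzero analytic function of $z$. It cannot vanish $\pi$-almost surely.

Let $\mathbf p(z)$ be the conditional law of $Y$, and let $\mathbf p=\int\mathbf p(z)\,d\pi$. Suppose $\mathbf p$ were not interior, within the probability simplex, to the convex hull of the $\mathbf p(z)$. A supporting hyperplane would give a nonzero $\ell$ whose conditional mean is nonnegative and integrates to zero. We have just excluded this.

Thus $\mathbf p$ is interior to the hull of finitely many points $\mathbf p(z_i)$, and it remains so when these points move slightly. Replace each point by the law obtained from the perturbed decoder and a narrow Gaussian centered at $z_i$. A mixture of the new laws equals $\mathbf p$. ∎

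### B. Reading Relations from the Data

Let $\mathcal A$ and $\mathcal B$ be disjoint panels, and let $J$ be the set of their outputs. For unions $U$ of blocks of $\mathcal A$ and $V$ of blocks of $\mathcal B$, define

$$
M_{U,V}=\mathbb E\prod_{j\in J\setminus(U\cup V)}Y_j=\int\frac{D_UD_V}{D_J}\,d\pi. \tag{2}
$$

This is a moment representation of the kind used by Cressie and Holland [20], arranged as a matrix by splitting the outputs as in [6]. The law of $Y$ determines $M$. Viewing forms as row vectors, let $\ker M=\{R:RM=0\}$. By (2), every model has $\operatorname{Rel}(\mathcal A)\subseteq\ker M$.

We say that $\mathcal B$ *matches* $\mathcal A$ if the two panels are disjoint and there is a bijection $A\mapsto\tilde A$ between their blocks such that, for every $k$, the block $\tilde A$ has at least as many outputs using $k$ as $A$ has. A panel is *matched* if some panel matches it.

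**Lemma 2.** Fix the supports and a distribution $\pi$ satisfying Assumption 1. If $\mathcal B$ matches $\mathcal A$, then $\ker M=\operatorname{Rel}(\mathcal A)$ for almost every $b$.

*Proof.* Fix the parameters on $\mathcal A$, and choose a basis $D_{U_1},\dots,D_{U_h}$ of $H(\mathcal A)$. Let $\tilde U_i$ be the corresponding unions in $\mathcal B$. Consider $\det(M_{U_i,\tilde U_l})$ as a function of the parameters $c_{jk}$, $k\in S_j$, on $\mathcal B$.

The integrand in (2) is a product of factors $(1+c_{jk}u_k)^{-1}$, each of modulus at most one when $\operatorname{Re}c_{jk}\ge0$. The determinant is therefore analytic on the positive orthant and continuous on its closure.

Copying parameters from $A$ to $\tilde A$, and setting the surplus ones to zero, gives a point of the closure where $D_{\tilde A}=D_A$ for every block. At this point the determinant is a Gram determinant for the measure $d\pi/D_J$. It is positive by Assumption 1.

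The determinant is thus nonzero almost everywhere. Wherever it is nonzero, $\operatorname{rank}M\ge h$, so $\ker M=\operatorname{Rel}(\mathcal A)$. Fubini's theorem completes the proof. ∎

**Definition 1.** A model is *generic* if it has the following properties.

- **(G1)** The equality $\ker M=\operatorname{Rel}(\mathcal A)$ holds whenever $\mathcal B$ matches $\mathcal A$.
- **(G2)** For every panel, $\dim H(\mathcal A)$ is maximal among all real arrays $c$ that vanish outside the given supports.
- **(G3)** For each $k$, the nonzero $c_{jk}$ are distinct. Moreover, if a set $J$ of outputs uses every coordinate more than $K$ times, then $\mu=0$ is the only real solution of $D_j(\mu)=1$ for all $j\in J$.

**Lemma 3.** For any supports and any $\pi$ satisfying Assumption 1, the model is generic for almost every $b$.

*Proof.* There are finitely many panels, so Lemma 2 gives (G1). Property (G2) and the first part of (G3) fail only on zero sets of nonzero polynomials.

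Suppose the equations in (G3) have a solution with $\mu_k\neq0$. For each $j\in J$ using $k$, the equation $D_j(\mu)=1$ expresses $c_{jk}$ as a rational function of $\mu$ and the other columns of $c$. Fix those columns. More than $K$ entries of column $k$ then lie in the image of a smooth map of $K$ variables, which is a null set. ∎

If a generic model and any second model give the same law of $Y$, then (2) and (G1) imply

$$
\operatorname{Rel}'(\mathcal A)\subseteq\operatorname{Rel}(\mathcal A)\quad\text{for every matched panel }\mathcal A. \tag{3}
$$

Here matching refers to the supports of the first model.

## IV. Conjunctive Logistic Functions and Exact Closure

Throughout this section, the first decoder satisfies (G2) and (G3). A *cover* is a block that uses every coordinate.

**Definition 2.** A panel is *closed* if every elementary polynomial can be written as $P[D]/Q[D]$, where $P$ and $Q$ are forms on the panel and $Q[D]\neq0$.

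A closed panel can therefore express any conjunctive logistic function, including those that are not outputs of the decoder. Dimension counts are used to find relations in [13]. Here a dimension count gives closure.

**Lemma 4.** A panel of $L$ covers with at most $m$ outputs in total is closed if $2^L>(m+1)^K$.

*Proof.* Every element of $H(\mathcal A)$ has degree at most $m$ in each variable, so $\dim H(\mathcal A)<2^L$. Order the blocks, and let $t$ be the first index at which the subset products of the first $t$ blocks are dependent.

By (G2), they remain dependent when we change the parameters of block $t$. This block is a cover, so we can make its polynomial equal any elementary $E$. We obtain $Q[D]E=P[D]$ for forms $P,Q$ on the first $t-1$ blocks, not both zero. The subset products of those blocks are independent, so $Q[D]=0$ would force $P=Q=0$. ∎

Three closed panels are enough to carry multiplication from one decoder to another.

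**Lemma 5.** Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be disjoint closed panels, and suppose $\operatorname{Rel}'=\operatorname{Rel}$ on their union. Then there are rational functions $w_1,\dots,w_K$ of $v$ with the following properties.

(i) Each $w_k$ is nonconstant, and $1,w_k,w_l,w_kw_l$ are linearly independent for $k\neq l$.

(ii) If an output $j$ lies outside $\mathcal A_i$ and $\operatorname{Rel}'=\operatorname{Rel}$ on $\mathcal A_i\cup\{\{j\}\}$, then $D'_j(v)=D_j(w(v))$.

*Proof.* For an elementary $E$, choose a representation $E=P[D]/Q[D]$ on one of the panels and put

$$
E^*=P[D']/Q[D'].
$$

The denominator is nonzero because $Q$ is not a relation. Representations on two different panels give the relation $P_1Q_2-P_2Q_1$, so they yield the same $E^*$. Two representations on the same panel can each be compared with one on another panel. Thus $E^*$ is well defined.

Suppose $E$, $F$ and $EF$ are elementary. Represent them on $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ respectively. Then $P_1P_2Q_3-Q_1Q_2P_3$ is a relation, so $(EF)^*=E^*F^*$.

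Define $w_k=(1+u_k)^*-1$. If $(P,Q)$ represents $1+u_k$, then $(Q+a(P-Q),Q)$ represents $1+au_k$. Hence $(1+au_k)^*=1+aw_k$. Multiplying one factor at a time gives $E^*=E(w)$ for every elementary $E$.

For (ii), represent $D_j$ by $(P,Q)$ on $\mathcal A_i$. The form $Qx_j-P$ is a relation of the first decoder, and hence of the second. Therefore $D'_j=D_j^*=D_j(w)$.

For (i), express $u_k$ as a quotient on $\mathcal A_1$ and $u_l$ as a quotient on $\mathcal A_2$. After clearing denominators, a linear dependence among $1,w_k,w_l,w_kw_l$ becomes a relation of the second decoder. It would give the same dependence among $1,u_k,u_l,u_ku_l$, which is impossible. The same argument applies to the pair $1,w_k$. ∎

It remains to determine the substitution $w$.

**Lemma 6.** Let $w$ satisfy (i). Suppose $D'_j(v)=D_j(w(v))$ for all $j$ in a set $J$ that uses every coordinate at least $2K+4$ times. Then $w_k=\lambda_kv_{\tau(k)}$, where $\tau$ is injective and $\lambda_k>0$. In particular, for $j\in J$,

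$$
S'_j=\tau(S_j),\qquad c'_{j,\tau(k)}=\lambda_kc_{jk}.
$$

*Proof.* Write $w_k=p_k/q_k$ in lowest terms in $\mathbb R[v]$, and let $q=\prod_kq_k$. For $j\in J$ using $k$, put

$$
e_{jk}=q_k+c_{jk}p_k,\qquad g_{jk}=\gcd(e_{jk},q).
$$

For fixed $k$, the $c_{jk}$ are distinct. The $e_{jk}$ are therefore pairwise coprime, and any two of them form a basis of the span of $p_k$ and $q_k$. The hypothesis reads

$$
\prod_{k\in S_j}e_{jk}=D'_j\prod_{k\in S_j}q_k.
$$

Unique factorization gives

$$
(e_{jk}/g_{jk})\ \text{ divides }\ D'_j,\qquad \prod_j g_{jk}\ \text{ divides }\ q. \tag{4}
$$

**Step 1: degree at most one in each variable.** Fix $l$, and measure degrees in $v_l$. Let $d_k=\max(\deg p_k,\deg q_k)$ and $d=\max_kd_k$, so that $\deg q\le Kd$. For each $k$, we have $\deg e_{jk}=d_k$ for all but at most one $j$.

Choose $k$ with $d_k=d$. Since $\deg D'_j\le1$, the first part of (4) gives $\deg g_{jk}\ge d-1$ for at least $2K+3$ indices $j$. The second part gives $(2K+3)(d-1)\le Kd$. Hence $d\le1$.

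**Step 2: one variable for each coordinate.** Fix $k$, and choose a variable $v_l$ on which $w_k$ depends. By (4), at most $K$ of the $g_{jk}$ involve $v_l$. At most one $e_{jk}$ does not involve it. Choose three of the remaining outputs and number them $1,2,3$. For these, (4) gives

$$
e_{jk}=(1+c'_{jl}v_l)\,f_j,\qquad c'_{jl}\neq0,
$$

where $f_j$ does not involve $v_l$. Coprimality makes the three $c'_{jl}$ distinct.

We have $e_{3k}=\alpha e_{1k}+\beta e_{2k}$ with $\alpha,\beta\neq0$. Substituting $v_l=-1/c'_{3l}$ shows that $f_1$ and $f_2$ are proportional. They are also coprime, so both are constant. Thus $p_k$ and $q_k$ are affine functions of $v_l$ alone. Set $\tau(k)=l$.

If $\tau(k)=\tau(k')$ with $k\neq k'$, multiplying $1,w_k,w_{k'},w_kw_{k'}$ by $q_kq_{k'}$ gives four univariate polynomials of degree at most two. They are dependent, contrary to (i). So $\tau$ is injective.

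**Step 3: only a scaling remains.** The factors $1+c_{jk}w_k$, $k\in S_j$, are nonconstant functions of different variables, and their product is $D'_j$. Hence $S'_j=\tau(S_j)$, and each factor is proportional to $1+c'_{j,\tau(k)}v_{\tau(k)}$. It follows that $w_k=\lambda_kv_{\tau(k)}+\mu_k$.

Setting $v=0$ gives $D_j(\mu)=1$ for all $j\in J$, so $\mu=0$ by (G3). Finally, $\lambda_k=c'_{j,\tau(k)}/c_{jk}>0$. ∎

## V. Identification and Error Bounds

### A. Identification of the Decoder

By Lemma 3, the next theorem applies to every $\pi$ satisfying Assumption 1 and almost every $b$.

**Theorem 7.** There is an absolute constant $C$ with the following property. Let a generic model have $K$ coordinates and coverage $r$. Suppose a second model with $K'\le K$ coordinates gives the same law of $Y$. Then the two decoders are equivalent in each of these cases.

(a) The first decoder is dense and $n\ge6L$, where $L=(1+o(1))K\log_2K$ is the least positive integer with $2^L>(L+1)^K$.

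(b) We have $r\ge CK\log^2(2K)$, and either $S'_j\subseteq S_j$ for all $j$, or the second model is also generic with coverage at least $CK\log^2(2K)$.

(c) We have $r\ge(2K)^{CK}$.

Case (a) and Theorem 1(a) determine the number of outputs needed by a dense decoder up to a constant factor. Case (b) covers arbitrary known supports, and unknown supports among generic models. Case (c) restricts neither the supports nor the competitor, apart from $K'\le K$. Some bound on $K'$ is needed, since a coordinate can be duplicated and its outputs divided between the copies.

*Proof.* **Case (a).** Every output is a cover, and every panel of at most $3L$ singletons is matched. The array $c'$, padded with zeros, is among those compared in (G2). Hence $\dim\operatorname{Rel}'\ge\dim\operatorname{Rel}$, and (3) is an equality on these panels.

Take three disjoint panels of $L$ singletons. They are closed by Lemma 4, and every output lies outside at least one of them. Lemma 5 gives $D'_j=D_j(w)$ for all $j$. Since $L>K$, Lemma 6 applies with $J=[n]$. Every coordinate of the second decoder is used by some output, so $\tau$ is onto. The decoders are equivalent, with shifts $\log\lambda_k$.

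**Case (b).** Now put

$$
L=\lceil C_0K\log(2K)\rceil,\qquad r_0=1+\lfloor45(L+1)\log(18K(L+1))\rfloor .
$$

For a sufficiently large absolute constant $C_0$, we have $2^L>(2Kr_0+1)^K$. Choose $C$ so that the assumed coverage is at least $r_0$.

For each coordinate of the first model, select $r_0$ outputs using it. Under the second alternative in (b), do the same for the second model. This gives a pool of at most $2Kr_0$ outputs and at most $2K$ coordinates to consider. Let $n_k\ge r_0$ be the number of pool outputs using coordinate $k$.

For $i=1,2,3$, create a panel $\mathcal A_i$ with $L$ blocks and a panel $\mathcal B_i$ with $L+1$ blocks. Let $\rho=1/(15(L+1))$. Assign the pool outputs independently, each to at most one block. Each block of an $\mathcal A_i$ is chosen with probability $\rho$, and each block of a $\mathcal B_i$ with probability $4\rho$.

We require every block of an $\mathcal A_i$ to use each $k$ between $1$ and $2\rho n_k$ times, and every block of a $\mathcal B_i$ to use it at least $2\rho n_k$ times. These are at most $18K(L+1)$ inequalities. By the Chernoff bounds, each fails with probability at most $e^{-\rho r_0/3}$. By the choice of $r_0$, some assignment satisfies them all.

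The panels $\mathcal A_i$ are then closed by Lemma 4, and their union is matched. For any output $j$, choose $i$ such that $j$ lies outside $\mathcal A_i\cup\mathcal B_i$. Then $\mathcal B_i$ matches $\mathcal A_i\cup\{\{j\}\}$.

On all these panels, (3) is an equality. If $S'_j\subseteq S_j$ for all $j$, this follows from (G2). Otherwise it follows by applying (3) with the models exchanged. Lemmas 5 and 6 finish the proof as in (a).

**Case (c).** Keep $L$ from (b), and set

$$
m=3KL,\qquad t=(K+1)(2m)^K+1.
$$

For large enough $C$, the coverage is at least $K(3Lt+tm)$. We can therefore choose $3Lt+tm$ disjoint covers greedily, each with at most $K$ outputs.

Group $3Lt$ of them into batches $\mathcal G_1,\dots,\mathcal G_t$ of $3L$ covers each. Regard each batch as a panel of at most $m$ singletons. The $tm$ spare covers show that any union of batches is matched. They also show that any one batch together with one further output is matched.

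Let $H_i=H(\mathcal G_1\cup\dots\cup\mathcal G_i)$, and define $H'_i$ likewise. In each batch, we can specialize $K$ distinct outputs to $1+u_1,\dots,1+u_K$. Thus (G2) gives

$$
\dim H_i\ge(i+1)^K .
$$

By (3), the rule $R[D']\mapsto R[D]$ is a well-defined linear map from $H'_i$ onto $H_i$.

Suppose every batch has a relation $R_i\in\operatorname{Rel}(\mathcal G_i)\setminus\operatorname{Rel}'(\mathcal G_i)$. The kernel of this map then contains $R_i[D']\,H'_{i-1}$, and $R_i[D']\neq0$. Hence

$$
\dim H'_i\ge\dim H'_{i-1}+(i+1)^K.
$$

Summing over $i$ gives

$$
\dim H'_t\ge\frac{t^{K+1}}{K+1}>(2mt)^K\ge(mt+1)^K .
$$

This is impossible, because $H'_t$ consists of polynomials in at most $K$ variables, of degree at most $mt$ in each.

So $\operatorname{Rel}'=\operatorname{Rel}$ on some batch $\mathcal G$, and hence on every panel made from its outputs. Divide its covers into three panels of $L$ covers. Each has at most $KL\le2Kr_0$ outputs and is closed by Lemma 4. The batch uses each coordinate at least $3L\ge2K+4$ times, so Lemmas 5 and 6 apply to it. As $K'\le K$, the injection $\tau$ is a bijection. After replacing the second decoder by an equivalent one, we have $D'_j=D_j$ throughout $\mathcal G$.

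Let $j$ lie outside $\mathcal G$. The polynomial $D'_j$ is elementary, so closure gives forms $P,Q$ on $\mathcal G$ with $Q[D]D'_j=P[D]$ and $Q[D]\neq0$. Thus $Qx_j-P$ is a relation of the second decoder. By (3) it is a relation of the first, and $D_j=D'_j$. ∎

### B. Error Bounds

Suppose the supports are known and satisfy the size condition in Theorem 7(a) or (b). Remove the shifts by centering the thresholds of each coordinate to have mean zero. Let $\Theta$ be the set of centered arrays whose entries are bounded by a fixed constant. Let $\operatorname{dist}(b',b)$ be the distance between the centered arrays, minimized over permutations of coordinates that preserve the supports.

Given $N$ independent copies of $Y$, choose $\hat b\in\Theta$ and a distribution $\hat\pi$ that minimize, to within $1/N$, the total variation distance between the model law and the empirical law.

**Theorem 8.** For every $\pi$ satisfying Assumption 1 and almost every $b$ whose centered version lies in $\Theta$,

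$$
\mathbb E\,\operatorname{dist}(\hat b,b)=O(N^{-1/2}).
$$

The constant depends on the true model and on $\Theta$.

*Proof.* Let $\mathbf p$ be the true law of $Y$. Since $Y$ takes finitely many values, the fitted law is within $O(N^{-1/2})$ of $\mathbf p$ in expectation. It is enough to prove

$$
\operatorname{dist}(b',b)\le C_1\,\|\mathbf p_{b',\pi'}-\mathbf p\| \tag{5}
$$

for all $b'\in\Theta$ and all $\pi'$.

First suppose $b_i\to b'$ and $\mathbf p_{b_i,\pi_i}\to\mathbf p$. Since $\sigma$ is Lipschitz, also $\mathbf p_{b',\pi_i}\to\mathbf p$. Every relation of $b'$ therefore annihilates the true matrix $M$, so (3) holds. This is the only property of the second law used in Theorem 7(a) and in the first alternative of (b). Hence $\operatorname{dist}(b',b)=0$. By compactness, it remains to prove (5) for $b'$ near $b$, after centering and relabeling.

Let $\Pi(b)$ be the list of orthogonal projections onto $\operatorname{Rel}(\mathcal A)$, over all matched panels. This map is unchanged by shifts and is analytic on the open set where (G2) holds. By the proof of Theorem 7, its fiber through almost every centered array is finite.

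Its differential on centered arrays is therefore injective almost everywhere. Otherwise, analyticity and the constant rank theorem would give an open set of points with infinite fibers. For almost every $b$, we thus have

$$
|b'-b|=O(\|\Pi(b')-\Pi(b)\|)\quad\text{near }b .
$$

Let $\delta=\|\mathbf p_{b',\pi'}-\mathbf p\|$, and let $\mathcal A$ be matched. A unit vector $R\in\operatorname{Rel}'(\mathcal A)$ satisfies $RM=R(M-M')=O(\delta)$. It is therefore within $O(\delta)$ of $\ker M=\operatorname{Rel}(\mathcal A)$. Near $b$ the two relation spaces have equal dimension, so $\|\Pi(b')-\Pi(b)\|=O(\delta)$. This proves (5). ∎

## VI. Examples

### A. One Coordinate

For $K=1$, two outputs satisfy the relation $c_{21}(D_1-1)=c_{11}(D_2-1)$. Dividing by $D_1D_2$ and integrating gives Rasch's identity [9],

$$
\frac{\Pr(Y_1=0,\,Y_2=1)}{\Pr(Y_1=1,\,Y_2=0)}=e^{b_{11}-b_{21}}.
$$

### B. Two Coordinates without Anchors

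For a dense decoder with $K=2$, eight outputs allow a direct reconstruction. Put $\gamma_j=(c_{j1},c_{j2},c_{j1}c_{j2})$ and $\xi=(u_1,u_2,u_1u_2)$, so that $D_j-1=\gamma_j^{\top}\xi$. For $i\neq j$, the probability that exactly outputs $i$ and $j$ are off equals

$$
\gamma_i^{\top}\Gamma\gamma_j,\qquad \Gamma=\int\frac{\xi\xi^{\top}}{D_{[8]}}\,d\pi .
$$

The matrix $\Gamma$ is positive definite by Assumption 1. For almost every $b$, any three of the $\gamma_j$ are independent. As in factor analysis [21], the probabilities with rows $1,2,3,j$ and three other columns then determine the coordinates of $\gamma_j$ in the basis $\gamma_1,\gamma_2,\gamma_3$. The eight points are thus known up to an invertible linear map.

The points lie on the surface $x_3=x_1x_2$. Polynomials of degree at most two with no constant term form a space of dimension nine, and their restrictions to this surface span dimension eight. Eight generic points therefore determine the polynomial $x_1x_2-x_3$ up to scale. Factoring its quadratic part recovers the two columns of $c$ up to order and scale. In this example, the exceptional set of thresholds does not depend on $\pi$.

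## VII. Conclusions

We have shown that finitely many binary outputs generically identify a conjunctive logistic decoder without a model of the latent distribution. For dense decoders the required number is $\Theta(K\log K)$, and the thresholds can be estimated at rate $N^{-1/2}$. A shared steepness along each coordinate produces the closure property behind these results. With generic output-specific steepness, no finite number of outputs suffices.

Several quantitative questions remain. For general supports, Theorem 7(b) exceeds the dense lower bound by a factor of $\log K$, and the bound in Theorem 7(c) is exponential. The exceptional set in Lemma 3 may depend on $\pi$. We have also not bounded the constant in Theorem 8 or given an algorithm whose running time is polynomial in $K$.
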